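# ON THE CLOSED SETS THAT LOCALIZE GLOBAL PARETO SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drwalewska and Gajek gave a test ensuring that an upper semicontinuous function has the same supremum on its domain as on a sequentially compact convex subset $V$ of a locally convex space. We determine all closed sets $V$, in any real Hausdorff topological vector space, for which this test is valid. They are convex sets of two kinds: the countably compact ones, and those with nonempty algebraic interior in which every maximizing sequence of every nonzero linear functional bounded above on $V$, continuous or not, has a cluster point. For these sets the test extends to objectives with values in a preordered set and closed upper level sets. It is then necessary and sufficient for every value to be dominated by a value taken on $V$.

*Key words and phrases*: Pareto optimal solutions, localization, drop property, countable compactness.

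## 1. Introduction

This paper determines how far the compactness assumption can be relaxed in the localization theorem of Drwalewska and Gajek [5, Theorem 3.1]. For closed sets we obtain a necessary and sufficient condition. We also strengthen the conclusion of that theorem, and dispense with scalarization and local convexity.

Throughout, $X$ is a real Hausdorff topological vector space, $X'$ is its topological dual and $V\subseteq X$ is nonempty. For $y\in X$ put
$$D(y)=\{\lambda y+(1-\lambda)v: v\in V,\ 0\le\lambda<1\}.$$
Call $\Omega\subseteq X$ *admissible* if $V\subseteq\Omega$ and $\overline{\Omega\setminus V}\subseteq\Omega$. For $f:\Omega\to\mathbb R$ consider the test
$$\forall y\in\Omega\setminus V\ \ \exists z\in\Omega\cap D(y):\quad f(y)\le f(z).\tag{1}$$
In [5] it is written as $\partial f(V,y)\cap G(V,y)^*\neq\emptyset$. This means that $f(z)-f(y)\ge\langle x',z-y\rangle$ for some $z\in\Omega\cap D(y)$ and some $x'\in X'$ nonnegative on $V-y$. Since $x'=0$ is allowed, the two forms are equivalent.

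We call $V$ *localizing* if $\sup_\Omega f=\sup_Vf$ whenever $\Omega$ is admissible, the restriction of $f$ to $\overline{\Omega\setminus V}$ is upper semicontinuous, and (1) holds. The theorem of [5] states that sequentially compact convex subsets of locally convex spaces are localizing. Its assertion on Pareto maxima follows by taking for $f$ a monotone scalarization of the objective.

The strongest related results are stated in terms of the drop property, which goes back to Daneš [4] and Rolewicz [17]. The translation is elementary and is included in Theorem 3.1.

- In Banach spaces, Kutzarova and Rolewicz [8] and Lin [9] described the closed convex sets $V\ne X$ with the drop property. Noncompact ones occur only in reflexive spaces, where they are characterized by nonempty interior and property $(\alpha)$, a compactness condition on thin slices. The weak version was studied in [7] and [10].
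- In locally convex spaces with the weak topology, Qiu proved that countable compactness is sufficient for closed convex sets [16]. He also showed that weak compactness is necessary for closed bounded convex subsets of quasi-complete spaces [15].
- Monterde and Montesinos treated general locally convex topologies [12] and proved that property $(\alpha)$ is necessary [13].

We know of no earlier intrinsic characterization valid in all locally convex spaces.

Write $\operatorname{core}V$ for the algebraic interior of $V$. Call a sequence $(v_n)$ in $V$ *maximizing* if $\ell(v_n)\to\sup_V\ell<\infty$ for some nonzero linear functional $\ell$ on $X$, **not necessarily continuous**. Our conditions are:

**(A)** $V$ is countably compact, i.e. every sequence in $V$ has a cluster point in $V$.

**(B)** $V$ is closed, $\operatorname{core}V\ne\emptyset$, and every maximizing sequence has a cluster point.

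Our main result, Theorem 3.1, shows that *a closed set is localizing if and only if it is convex and satisfies* (A) *or* (B). No boundedness, metrizability, completeness or local convexity is assumed. The sufficiency of (A) needs no closedness, so the theorem of [5] is a special case. Neither the algebraic interior nor the discontinuous functionals can be omitted from (B) (Example 3.9).

We then examine when (B) can occur for $V\neq X$. It forces $X$ to carry a finer Banach space topology (Proposition 3.4). Among Baire or barrelled spaces it occurs only in reflexive Banach spaces (Corollary 3.5). For weak topologies we obtain a necessary compactness condition without any completeness assumption (Proposition 3.6).

Drwalewska and Gajek asked which scalarizations make their test necessary for vector-valued objectives. Proposition 3.3 gives an answer for objectives with closed upper level sets. We do not characterize the localizing sets that are not closed.

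## 2. Preliminary notions and results

If $V$ is convex and $u,v\in V$, then for $\lambda\in[0,1]$ and $\mu\in[0,1)$,
$$\mu(\lambda y+(1-\lambda)v)+(1-\mu)u\in\mu\lambda y+(1-\mu\lambda)V.\tag{2}$$
In particular, $z\in D(y)$ implies $D(z)\subseteq D(y)$.

**Definition 2.1.** A *stream* (cf. [17]) is a sequence $(x_n)_{n\ge0}$ in $X\setminus V$ with $x_{n+1}\in D(x_n)$ for all $n$. A *trap* is a nonempty closed set $F\subseteq X\setminus V$ such that $F\cap D(y)\neq\emptyset$ for every $y\in F$.

For convex $V$, subsequences of streams are streams. For closed convex $V$, the absence of traps is known as the drop property in Banach spaces, and as the quasi drop property in locally convex spaces.

We use four known theorems. Only the first is needed for Theorem 3.1.

**Theorem 2.2** (Mazur–Orlicz [11]). *If $p$ is sublinear on a real vector space and $C$ is a nonempty convex subset, then there is a linear $\ell\le p$ with $\inf_C\ell=\inf_Cp$.*

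**Theorem 2.3** (Bishop–Phelps [2]). *If $C$ is a nonempty closed bounded convex subset of a real Banach space $P$, then the functionals attaining their supremum on $C$ are norm dense in $P'$.*

**Theorem 2.4** (the factorization lemma, see [1]). *If $Y$ is dense in $\mathbb R^\Gamma$ and $f:Y\to\mathbb R$ is continuous, then $f=h\circ\pi$ on $Y$, where $\pi$ is the projection onto a countable set of coordinates and $h$ is continuous on $\pi(Y)$.*

**Theorem 2.5** (see [7], [10]). *Let $V\neq X$ be a closed convex set with the drop property in a Banach space $X$. If $V$ is bounded, it is weakly compact. If $V$ is unbounded, $X$ is reflexive.*

Passing to a subnet shows that if $x$ is a cluster point of $(x_n)$, $\alpha_n\to\alpha$ and $y_n\to y$, then $\alpha x+y$ is a cluster point of $(\alpha_nx_n+y_n)$. We use this without comment.

**Lemma 2.6.** *If every subsequence of $(x_n)$ has a cluster point, then $(x_n)$ is bounded.*

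*Proof.* Otherwise there are an open balanced neighbourhood $U$ of zero and a subsequence with $x_{n_k}\notin kU$. A cluster point of this subsequence lies in some open set $mU$, which contains no $x_{n_k}$ with $k\ge m$. This is impossible. ∎

The next two lemmas adapt ideas from the Banach space arguments of [17] and [8].

**Lemma 2.7.** *Let $V$ be closed and convex, and let $(x_n)$ be a stream.*

(i) *If $y\in\operatorname{conv}\{x_0,\dots,x_n\}$, then $x_{n+1}\in D(y)$.*

(ii) *Every cluster point of the stream belongs to every $D(x_n)$.*

*Proof.* (i) For $i\le n$ write $x_{n+1}=\lambda_ix_i+(1-\lambda_i)v_i$ with $v_i\in V$ and $\lambda_i<1$. Here $\lambda_i>0$, since $x_{n+1}\notin V$. Thus
$$x_i=\lambda_i^{-1}x_{n+1}-(\lambda_i^{-1}-1)v_i.$$
A convex combination $y=\sum\alpha_ix_i$ therefore equals $\beta x_{n+1}-(\beta-1)v$, where $\beta=\sum\alpha_i/\lambda_i>1$ and $v\in V$. Solving for $x_{n+1}$ gives (i).

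(ii) Fix $n$ and a cluster point $x$. By (2), for $m>n$ we can write $x_m=\lambda_mx_n+(1-\lambda_m)v_m$ with $v_m\in V$ and $0\le\lambda_m\le\lambda_{n+1}<1$. Along a subnet, $x_m\to x$ and $\lambda_m\to\lambda<1$. Along it $v_m\to(x-\lambda x_n)/(1-\lambda)$, so this point lies in $V$. ∎

All our conditions on $V$ are invariant under translations. Under (B) we may thus assume $0\in\operatorname{core}V$. For convex $V$, the gauge $p(x)=\inf\{t>0:x\in tV\}$ is then finite and sublinear, and $V=\{p\le1\}$. Moreover,
$$z\in D(y)\setminus V\ \Longrightarrow\ p(z)<p(y),\tag{3}$$
because $1<p(z)\le\lambda p(y)+1-\lambda$ for some $\lambda\in[0,1)$.

**Lemma 2.8.** *If $V$ is convex and satisfies* (B)*, then every stream has a cluster point.*

*Proof.* Let $(x_n)$ be a stream. By (3), $p(x_n)$ decreases to some $r\ge1$. By Lemma 2.7(i) and (3), $p\ge r$ on the convex hull of the stream. Theorem 2.2 gives a linear $\ell\le p$ with $\ell(x_n)\ge r$ for all $n$.

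The points $u_n=x_n/p(x_n)$ lie in $V$, and
$$1\ge\sup_V\ell\ge\ell(u_n)\ge r/p(x_n)\to1.$$
So $(u_n)$ is maximizing and has a cluster point $u$. Then $ru$ is a cluster point of $(x_n)$. ∎

## 3. The main results

**Theorem 3.1.** *Let $V$ be a nonempty subset of a real Hausdorff topological vector space $X$.*

(I) *Suppose that $V$ is convex and satisfies* (A) *or* (B)*. Let $\Omega$ be admissible, let $\preceq$ be a reflexive and transitive relation on a set $Z$, and let $g:\Omega\to Z$. Assume that $\{x\in\overline{\Omega\setminus V}:g(y)\preceq g(x)\}$ is closed for every $y\in\Omega\setminus V$. Then*
$$\forall y\in\Omega\setminus V\ \ \exists z\in\Omega\cap D(y):\quad g(y)\preceq g(z)\tag{4}$$
*holds if and only if*
$$\forall y\in\Omega\ \ \exists v\in V:\quad g(y)\preceq g(v).\tag{5}$$

(II) *If $V$ is closed, the following are equivalent:*

(a) *$V$ is localizing;*

(b) *$V$ has no trap;*

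(c) *$V$ is convex and every stream has a cluster point;*

(d) *$V$ is convex and satisfies* (A) *or* (B).

The link between (b) and (c) is familiar in the theory of drops (cf. [17], [12]). The substance of (II) is their equivalence with (d).

*Proof.* 1° *A convex set satisfying* (A) *has no trap.* Suppose that $F$ is a trap. Fix $x_0\in F$ and put
$$\Lambda=\{\lambda\in[0,1]:(\lambda x_0+(1-\lambda)V)\cap F\neq\emptyset\}.$$
Then $1\in\Lambda$. Choose $\lambda_n\in\Lambda$ tending to $\lambda=\inf\Lambda$, and $v_n\in V$ with $\lambda_nx_0+(1-\lambda_n)v_n\in F$. If $v\in V$ is a cluster point of $(v_n)$, then $y=\lambda x_0+(1-\lambda)v\in F$. As $F$ misses $V$, we have $\lambda>0$. By (2), any point of $F\cap D(y)$ shows that $\mu\lambda\in\Lambda$ for some $\mu<1$, a contradiction.

2° *A convex set satisfying* (B) *has no trap.* Assume $0\in\operatorname{core}V$ and let $F$ be a trap. Following the selection method of Brézis and Browder [3], take $x_0\in F$ and choose $x_{n+1}\in F\cap D(x_n)$ with
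$$p(x_{n+1})<\inf\{p(z):z\in F\cap D(x_n)\}+2^{-n}.$$
Let $r=\lim p(x_n)$. By Lemmas 2.8 and 2.7(ii), this stream has a cluster point $x\in F$ lying in every $D(x_n)$. By (3), $p(x)\le r$.

Take $z\in F\cap D(x)$. Then $z\in F\cap D(x_n)$ for all $n$, so $r\le p(z)$. But (3) gives $p(z)<p(x)\le r$, a contradiction.

3° *Proof of* (I). Since $V\subseteq D(y)$, (5) implies (4). Suppose that (4) holds and (5) fails at $y$. Then $F=\{x\in\Omega:g(y)\preceq g(x)\}$ contains $y$ and misses $V$. Hence $F$ equals $\{x\in\overline{\Omega\setminus V}:g(y)\preceq g(x)\}$ and is closed. By (4) and transitivity it is a trap, contrary to 1° or 2°.

Taking $Z=\mathbb R$ also proves (d)⇒(a).

4° (a)⇒(b). The indicator function $f$ of a trap $F$ is upper semicontinuous on $\Omega=X$. It satisfies (1): use the definition of a trap if $y\in F$, and any $z\in V$ otherwise. Yet $\sup_Xf=1$ and $\sup_Vf=0$.

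5° (b)⇒(c). If the closed set $V$ is not convex, some segment with endpoints in $V$ contains two distinct points $y,z\notin V$. Then $z\in D(y)$ and $y\in D(z)$, so $\{y,z\}$ is a trap. If a stream has no cluster point, its range is closed and is a trap.

It remains to prove (c)⇒(d). Assume (c). Since $X$ itself satisfies (B), we may suppose $V\ne X$.

6° *An averaging device.* Put $s_n=(n+1)!$ for $n\ge0$ and $c_n=s_n-s_{n-1}$ for $n\geq1$, so that $s_n=1+c_1+\dots+c_n$. Given $x\in X$ and a sequence $(v_n)_{n\ge1}$ in $V$, define
$$x_n=\frac1{s_n}\Big(x+\sum_{k=1}^nc_kv_k\Big),\qquad n\ge0.\tag{6}$$
We claim that *if no $x_n$ belongs to $V$, then $(v_n)$ has a cluster point.*

Indeed, $x_n=\frac1{n+1}x_{n-1}+\frac n{n+1}v_n$, so $(x_n)$ is a stream. By (c) and Lemma 2.6, it has a cluster point and is bounded. The claim follows because
$$v_n=\frac{n+1}n\,x_n-\frac1n\,x_{n-1}$$
and the last term tends to zero.

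7° *Every maximizing sequence has a cluster point.* Let $\ell\neq0$ and $\ell(v_n)\to m=\sup_V\ell<\infty$. After passing to a subsequence, $c_k(m-\ell(v_k))\le2^{-k}$ for all $k$. Choose $x$ with $\ell(x)=m+2$. The points (6) satisfy
$$s_n(\ell(x_n)-m)=2-\sum_{k=1}^nc_k(m-\ell(v_k))\ge1.$$
Thus none of them lies in $V$, and 6° applies.

8° *If* (A) *fails, then $\operatorname{core}V\neq\emptyset$.* Let $(v_k)$ be a sequence in $V$ with no cluster point in $V$, and hence none in $X$. We first use a stream to construct an infinite convex combination of the $v_k$.

Fix $y_0\notin V$. As $V$ is closed, we can choose $d_n\in(0,2^{-n}]$ inductively so small that
$$y_n=\frac{y_0+w_n}{1+\sigma_n}\notin V,\qquad\text{where}\quad w_n=\sum_{k=1}^nd_kv_k,\quad\sigma_n=\sum_{k=1}^nd_k.$$
Since $(1+\sigma_n)y_n=(1+\sigma_{n-1})y_{n-1}+d_nv_n$, the sequence $(y_n)$ is a stream. Let $\sigma=\lim\sigma_n$. By (c), $(w_n)$ has a cluster point $w$.

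For $n>k$, both $w_n/\sigma_n$ and $(w_n-d_kv_k)/(\sigma_n-d_k)$ belong to $V$. Therefore
$$u=\frac w\sigma\in V,\qquad u_k=\frac{w-d_kv_k}{\sigma-d_k}\in V.$$
Consider the convex cone $Q=\{t(v-u):t\ge0,\ v\in V\}$. The identity $d_k(u-v_k)=(\sigma-d_k)(u_k-u)$ shows that $u-v_k\in Q$ for every $k$.

Now let $x\in X$ be arbitrary. Since $(v_k)$ has no cluster point, 6° gives an $n$ for which the point $x_n$ in (6) belongs to $V$. Then
$$x-u=s_n(x_n-u)+\sum_{k=1}^nc_k(u-v_k)\in Q.$$
Hence $Q=X$. As $V$ is convex, $u\in\operatorname{core}V$.

Steps 7° and 8° give (d). ∎

**Remark 3.2.** Sequential compactness implies (A). Applying (I) to a scalarization $\varphi\circ g$ therefore yields Theorem 3.1 of [5], with domination of each value in place of equality of suprema.

One can also apply (I) directly. Let $Z$ be a topological vector space, let $K\ni0$ be a convex cone in $Z$ with interior $K^0$, and let $a\preceq b$ mean $b-a\in K$. A point $v$ is a *weak Pareto maximum* of $g$ over a set containing it if no $y$ in that set satisfies $g(y)-g(v)\in K^0$. Under (5), every weak Pareto maximum over $V$ is one over $\Omega$, because $K^0+K\subseteq K^0$. If $K\cap(-K)=\{0\}$, then $g(V)$ and $g(\Omega)$ have the same maximal elements. So the whole Pareto front is attained on $V$, even when $K^0=\emptyset$.

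We turn to the question raised in [5]. Let $K\ne Z$ be a closed convex cone in a locally convex space $Z$, and let $e\in K^0$. For $a\in Z$ consider the Gerstewitz functional
$$\varphi_a(z)=\sup\{t\in\mathbb R:z\in a+te+K\}.$$
It is known (see [6]) that $\varphi_a$ is finite and
$$\{\varphi_a\ge t\}=a+te+K,\qquad\{\varphi_a>t\}=a+te+K^0.\tag{7}$$
In particular, $\varphi_a(z+k)>\varphi_a(z)$ for $k\in K^0$. Combined with Theorem 3.1, this standard family makes the test necessary without any concavity.

**Proposition 3.3.** *Let $V$ be convex and satisfy* (A) *or* (B)*, and let $\Omega$ be admissible. Let $g:\Omega\to Z$ be such that $g^{-1}(z+K)$ is closed in $\Omega$ for every $z\in Z$. Then $g$ has a weak Pareto maximum over $\Omega$ in $V$ if and only if, for some $a\in Z$, the function $\varphi_a\circ g$ satisfies* (1) *and attains its supremum over $V$. Under* (A) *the attainment is automatic.*

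*Proof.* If $v\in V$ is a weak Pareto maximum, take $a=g(v)$. By (7), $\varphi_a\circ g\le0=\varphi_a(g(v))$ on $\Omega$, so (1) holds with $z=v$.

Conversely, $\varphi_a\circ g$ is upper semicontinuous by (7). By Theorem 3.1, its maximizer over $V$ maximizes it over $\Omega$. Strict monotonicity makes this point a weak Pareto maximum. Finally, an upper semicontinuous function attains its supremum on a countably compact set. ∎

The next result shows that (B) imposes a rigid structure on the space.

**Proposition 3.4.** *Let $V\ne X$ be convex and satisfy* (B)*, with $0\in\operatorname{core}V$. Put $\|x\|=\max\{p(x),p(-x)\}$.*

(i) *If $\ell\ne0$ is linear and bounded above on $V$, and $c>0$, then $S=\{v\in V:\ell(v)\ge-c\}$ is bounded in $X$, and $\sup_{v\in S}\|v\|<\infty$.*

(ii) *$\|\cdot\|$ is a complete norm whose topology is finer than that of $X$.*

*Proof.* (i) Since $V$ is absorbing, we may normalize $\sup_V\ell=1$. Take $u_n\in V$ with $\ell(u_n)\to1$, and any sequence $(b_n)$ in $S$. Both $(u_n)$ and $((1-n^{-1/2})u_n+n^{-1/2}b_n)$ are maximizing, hence bounded by Lemma 2.6. So $(n^{-1/2}b_n)$ is bounded and $b_n/n\to0$. This proves that $S$ is bounded in $X$.

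Suppose that $\|\cdot\|$ is unbounded on $S$. Then there are $v_k\in S$ with $p(-v_k)\ge4^k$. Put $w_n=\sum_{k=1}^n2^{-k}v_k$ and choose $y$ with $\ell(y)=c+3$. At each point $(y+w_n)/(2-2^{-n})$ the value of $\ell$ is at least $3/2$, so these points form a stream. By Lemma 2.8, $(w_n)$ has a cluster point $w$.

Since $0\in V$, we have $w_n-2^{-k}v_k\in V$ for $n\ge k$, and hence $w-2^{-k}v_k\in V$. Therefore
$$2^k\le p(-2^{-k}v_k)\le1+p(-w)$$
for every $k$, which is impossible.

(ii) Since $V\neq X$, the Hahn–Banach theorem gives a nonzero linear $\ell\le p$. The closed set $B=V\cap(-V)=\{\|\cdot\|\le1\}$ lies in $\{v\in V:\ell(v)\ge-1\}$, so it is bounded in $X$. Thus $\|\cdot\|$ is a norm with a finer topology.

Let $(z_n)$ be norm Cauchy. After adding a fixed vector we may assume $p(z_n)\ge1$ for all $n$. The Lipschitz function $p$ extends to a sublinear function $\hat p$ on the completion, where $z_n\to\hat z$. Choose a linear $\psi\le\hat p$ with $\psi(\hat z)=\hat p(\hat z)$. It is norm continuous, so $(z_n/p(z_n))$ is maximizing for $\psi|_X$.

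Hence $(z_n)$ has a cluster point $z$ in the original topology of $X$. As $B$ is closed in that topology,
$$\|z-z_n\|\le\sup_{m\ge n}\|z_m-z_n\|\to0.\qquad∎$$

**Corollary 3.5.** *Let $X$ be a Baire space or a barrelled locally convex space, not isomorphic to a reflexive Banach space. Then a closed set $V\ne X$ is localizing if and only if it is convex and countably compact.*

*Proof.* By Theorem 3.1 it suffices to exclude (B) for convex $V$. Under (B), the set $B$ above is closed, convex, balanced and absorbing, so it is a neighbourhood of zero. By Proposition 3.4, $X$ is a Banach space, and $V$ has nonempty interior. Since $V$ has no trap, Theorem 2.5 makes $X$ reflexive. ∎

Thus in $L_q[0,1]$ for $0\le q\le1$, and in every nonnormable Fréchet space, the proper closed localizing sets are exactly the compact convex ones.

For weak topologies a different argument is needed. A set is *functionally bounded* in $X$ if every continuous $f:X\to\mathbb R$ is bounded on it. The use of norm attaining functionals below is in the spirit of Petunin and Plichko [14].

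**Proposition 3.6.** *Let $X$ be a locally convex space carrying its weak topology, and let $V\ne X$ be closed and localizing. Then every bounded subset of $V$ is functionally bounded in $X$.*

*Proof.* This is clear under (A). Assume (B) and $0\in\operatorname{core}V$, and let $f:X\to\mathbb R$ be continuous.

A Hamel basis $\Gamma$ of $X'$ embeds $X$ densely in $\mathbb R^\Gamma$. By Theorem 2.4, $f=h\circ T$, where $Tx=(\phi_j(x))_{j\ge0}$, $\phi_j\in X'$, and $h$ is continuous on $T(X)$. By the separation theorem we may add a functional to the list and assume $\sup_V\phi_0=1$.

Let $E$ be the Banach space $(X,\|\cdot\|)$ of Proposition 3.4. Let $P$ be the closed span of the $\phi_j$ in $E'$, and let $R:E\to P'$ be the evaluation map. We show that $R$ is onto. Put
$$C=\{\phi\in P:\sup_V\phi\le1\},\qquad M=\sup\{\|v\|:v\in V,\ \phi_0(v)\ge-1\}<\infty.$$
The set $C$ is closed and convex, contains $\phi_0$, and lies in the unit ball of $P$.

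Suppose that $w\in P'$ satisfies $w(\phi_0)>0$ and attains its supremum $q$ over $C$ at $\phi$. Then $0<q\le\|w\|$. By the bipolar theorem, $w/q$ lies in the weak* closure of $R(V)$. So there are $v_n\in V$ with
$$\phi(v_n)\to1,\qquad\phi_j(v_n)\to w(\phi_j)/q\quad\text{for every }j.$$
This sequence is maximizing for $\phi$, and therefore has a cluster point $v\in V$. As the $\phi_j$ are continuous on $X$, we get $\phi_j(v)=w(\phi_j)/q$ for all $j$. Thus $w=R(qv)$. Moreover $\phi_0(v)>0$, so $\|qv\|\le M\|w\|$.

By Theorem 2.3, the closure of the symmetric set $G=\{Rx:\|x\|\le M\|Rx\|\}$ contains the half-space $\{w:w(\phi_0)>0\}$. Hence $G$ is dense in $P'$. Every element of $P'$ is then the sum of an absolutely convergent series of elements of $G$. Since $E$ is complete, $R$ is onto.

Let $A\subseteq V$ be bounded. Then $\phi_0$ is bounded on $A$, so $A$ is norm bounded by Proposition 3.4(i). Thus $R(A)$ lies in a weak* compact ball of $P'$. The image of this ball under $w\mapsto(w(\phi_j))_j$ is compact and contains $T(A)$. It lies in $T(X)$ because $R$ is onto. So $h$ is bounded on $T(A)$, and $f$ is bounded on $A$. ∎

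**Corollary 3.7.** *Let $X$ be a locally convex space carrying its weak topology, in which closed functionally bounded sets are compact. A closed convex set $V\ne X$ is localizing if and only if one of the following holds:*

(i) *$V$ is compact;*

(ii) *$\operatorname{core}V\neq\emptyset$, and $\{v\in V:\ell(v)\ge c\}$ is relatively compact for every $c\in\mathbb R$ and every nonzero linear $\ell$ bounded above on $V$.*

*If $V$ is also bounded, it is localizing if and only if it is compact.*

*Proof.* Condition (i) implies (A), and (ii) implies (B). Conversely, let $V$ be localizing. By Proposition 3.6, its bounded subsets are relatively compact. This gives (i) if $V$ is bounded, in particular under (A). Under (B), Proposition 3.4(i) gives (ii). ∎

The hypothesis on $X$ holds whenever $X$ is realcompact, for example when $X$ is Lindelöf or countably many elements of $X'$ separate its points. Unlike the corresponding result of [15], the corollary needs no quasi-completeness and covers unbounded sets.

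We close with examples on the scope of (A) and (B).

**Example 3.8.** Let $Y$ be any infinite-dimensional Banach space, and give $X=\mathbb R\times Y'$ the weak* topology. The set $V=\{(t,x):t\ge\|x\|^2\}$ is closed, convex and unbounded. Its interior is empty, but its core is not.

A nonzero linear functional bounded above on $V$ is norm continuous, and has the form $\ell(t,x)=-at+\xi(x)$ with $a>0$. On $V$ we have $\ell(t,x)\le-at+\|\xi\|\sqrt t$. Hence maximizing sequences are norm bounded, and they have cluster points by Alaoglu's theorem. So $V$ is localizing, whether or not $Y$ is reflexive.

**Example 3.9.** (i) *Continuous functionals do not suffice in* (B). Let $X$ be the space of finitely supported sequences with the topology of coordinatewise convergence, and let $V=\{x\in X:\|x\|_2\le1\}$. This set is closed and convex, and $0\in\operatorname{core}V$. For $0\ne\xi\in\ell_2$, every sequence maximizing $\langle\xi,\cdot\rangle$ converges in $\ell_2$ to $\xi/\|\xi\|_2$.

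The continuous functionals correspond to $\xi\in X$, and for them this limit lies in $V$. For $\xi=(2^{-k})$, a maximizing sequence has no cluster point in $X$. Both (A) and (B) fail, so $V$ is not localizing.

(ii) *The core cannot be omitted from* (B). Let $V$ be the positive cone of $X=L_0[0,1]$. This space has no nonzero positive linear functional, so there are no maximizing sequences. But $V$ is closed, is not countably compact, and has empty core. Hence it is not localizing.

**Example 3.10.** *Relative compactness cannot replace* (A). In $\ell_2$, let $V$ consist of the finitely supported sequences $(t_k)$ with $0\le t_k\le2^{-k}$. This set is convex and relatively compact.

Let $y_0=(2^{-k})$, let $v_n\in V$ be its $n$th truncation, and put $y_n=(y_{n-1}+v_n)/2$. All coordinates of $y_n$ are positive, so $(y_n)$ is a stream. Since $v_n\to y_0$, also $y_n\to y_0$. Thus $\{y_n:n\ge0\}$ is a compact trap. Step 4° of the proof of Theorem 3.1 does not use closedness of $V$, and shows that $V$ is not localizing.
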